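# Formation Maneuver Control in 3-D Space With Three Neighbors: An Exact Graph Condition for Generic Formations Under Memoryless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the directed sensing graphs on which a generic 3-D formation of single integrators can be translated, scaled, and rotated about arbitrary axes by moving its leaders alone. The followers use memoryless, locally Lipschitz feedback of relative positions, with no communication and no common orientation. We prove that one such feedback can stabilize every similar copy of the nominal configuration if and only if each follower has three disjoint paths to the leaders. The condition is necessary even for local stability. When it holds, three neighbors per follower give global exponential stability, whatever cycles the graph contains. For moving leaders with bounded velocities, the ultimate tracking error is at most a constant divided by the control gain. The main tool is a complex Laplacian that depends on an auxiliary axis and annihilates the infinitesimal rotations about all axes. The design is offline, and the convergence rate is not quantified.

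## I. Introduction

Formation maneuver control lets a few leaders steer a team whose other members do not know the intended motion. In the plane, the basic question has a complete answer. A complex Laplacian gives global convergence to a generic formation, up to translation, rotation, and scaling, exactly when each follower has two disjoint paths to the leaders [1], [2]. The followers need no memory, communication, or common orientation.

The existing 3-D methods keep only part of this result. Fang and Xie [3] split space into a complex plane and a real axis. Two neighbors then suffice, but the axes are shared, rotations are performed one coordinate plane at a time, and the followers must be told when to switch their weights. The augmented Laplacian [4] allows any prescribed axis and is rebuilt when that axis changes. Affine formation control [5], [6] allows all rotations with fixed weights, but needs four leaders and four disjoint paths per follower. Nonlinear protocols with three neighbors achieve global [7] or almost global [8] convergence on acyclic graphs built from tetrahedra. The recent results for general directed distance constraints [9] and for signed dihedral angles [10] give local convergence.

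This article proves the 3-D counterpart of the planar theorem. For single integrators and generic nominal configurations, there are three contributions. First, if each follower has three disjoint paths to the leaders, one memoryless protocol in local frames makes every similar copy of the formation globally exponentially stable (Theorem 1). Three leaders suffice, and the graph may have arbitrary directed cycles. Second, the same protocol tracks simultaneous translation, scaling, and rotation of bounded speed, with an ultimate error that the gain makes arbitrarily small. Third, if the graph condition fails, no locally Lipschitz memoryless protocol in local frames stabilizes all similar copies, even locally (Theorem 2).

Several ideas are borrowed. The splitting $\mathbb C\times\mathbb R$ is from [3], and diagonal stabilization is from [11], as used in [1]. Lemma 2 is the rubber-band argument of [12], [13]. Differentiating a second realization follows the approach of [14] to global rigidity, and representing axes by null vectors is standard in twistor geometry [15]. Lemma 7 uses one-dimensional convex integration [16]. Passing from a coarse controller to a fine one resembles funnel composition [17], but here no agent knows which region the team is in.

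Section II gives the problem and the complex constraints. Section III excludes false formations. Section IV constructs the protocol and proves convergence. Section V proves necessity and discusses limitations, and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. Notations

The sensing graph has agents $\mathcal V=\{1,\dots,n\}$, divided into leaders $\mathcal V_L$ and followers $\mathcal V_F$, with $|\mathcal V_L|\ge3$. An edge $(i,j)$ means that $i$ senses $j$. The neighbors of $i$ form $\mathcal N_i$, and $[i]=\{i\}\cup\mathcal N_i$. A follower is *three-reachable* if it has paths to three distinct leaders that share only their initial vertex.

For $p\in(\mathbb R^3)^n$, a subscripted set denotes restriction, as in $p_{[i]}$. A *similarity* is a map $g(x)=Sx+t$, where $S$ is a positive multiple of a matrix in $SO(3)$. The imaginary unit is $\iota$, and the dot product is extended bilinearly to $\mathbb C^3$. For $\mu\in\mathbb C^3$, write $\mu\cdot p=(\mu\cdot p_j)_j\in\mathbb C^n$. The letters $c,C$ denote positive constants that may change between occurrences.

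### B. Semialgebraic Sets

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. We use the following standard facts about semialgebraic sets [18].

- Projection does not increase dimension, and dimensions add over fibers of constant dimension.
- A projection has a semialgebraic section, which is smooth on the cells of a finite decomposition.
- A set of codimension at least $k$ in a product has fibers of codimension at least $k$ over points that are generic over its field of definition.

The empty set has infinite codimension.

### C. Target Formation and Control Objective

Given a nominal configuration $r$, the target is $p^*(t)=g(t)r$. Only the leaders know the similarity $g(t)$. Each follower obeys

$$\dot p_i=\alpha f_i\big((p_j-p_i)_{j\in\mathcal N_i}\big),\qquad \alpha>0. \tag{1}$$

We abbreviate the feedback as $f_i(p)$.

**Definition 1.** A protocol is *admissible* if each $f_i$ is locally Lipschitz, $f_i(Rp)=Rf_i(p)$ for all $R\in SO(3)$, and $f_i(gr)=0$ for all similarities $g$.

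The second condition lets each follower use its own right-handed frame. The objective is to make $\tilde p_F=p_F-p_F^*$ converge to zero when the leaders rest at their targets, and remain small when they move.

**Assumption 1.** The configuration $r$ is generic.

**Assumption 2.** Every follower is three-reachable.

Both assumptions hold until the end of Section IV.

**Lemma 1.** *Edges can be deleted so that each follower has exactly three neighbors and Assumption 2 still holds.*

*Proof.* For one follower $i$, keep only the outgoing edges used by its three paths. Let $j$ be a follower, and remove at most two other agents. In the old graph, some path from $j$ to a leader survives. If it uses a deleted edge, it passes through $i$, and it can be continued along a surviving path of $i$ instead. By Menger's theorem, $j$ remains three-reachable. Repeat for each $i$. ∎

We use this subgraph and design the protocol separately for each strongly connected component $\mathcal F$ of the follower graph. Put $N=|\mathcal F|$, and call the agents in $\mathcal A=\mathcal V\setminus\mathcal F$ *anchors*. Each $i\in\mathcal F$ has three disjoint paths to anchors. Let

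$$\mathcal P=\{p:p_{\mathcal A}=r_{\mathcal A}\}\cong\mathbb R^{3N}.$$

Until Theorem 1, "follower" means a member of $\mathcal F$, and the subscript $ff$ selects the $\mathcal F\times\mathcal F$ block of a matrix.

### D. Real and Complex Constraints

For weights $a_{ij}>0$ with $\sum_{j\in\mathcal N_i}a_{ij}=1$, put

$$y_i(p)=(Lp)_i=p_i-\sum_{j\in\mathcal N_i}a_{ij}p_j,\qquad i\in\mathcal F .$$

The matrix $L_{ff}$ is an irreducible nonsingular M-matrix. Its principal minors and the entries of its inverse are therefore positive. Let $o\in\mathcal P$ be the unique solution of $y(o)=0$.

**Lemma 2.** *There are rational weights for which the three neighbors of every follower are non-collinear in $o$.*

*Proof.* Fix $i$. Put weight one on the edges of three disjoint paths from its neighbors to anchors, and use uniform weights at the remaining followers. The resulting $L_{ff}$ is nonsingular, and the neighbors of $i$ coincide with three distinct anchors, which are non-collinear. The squared area of their triangle is thus a nonzero rational function of the weights. Choose positive rational weights at which none of these $N$ functions vanishes. ∎

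Fix these weights. Put $\omega^T=\mathbf 1^TL_{ff}^{-1}>0$ and

$$V(p)=\sum_i\omega_i|y_i(p)| .$$

This is a norm of $p-o$ on $\mathcal P$. Let $Z_i(p)$ be the team velocity in which follower $i$ has velocity $-y_i(p)$ and all other agents rest. The one-sided directional derivative of $V$ satisfies

$$V'(p;Z_i)\le-\Big(\omega_i-\sum_k\omega_ka_{ki}\Big)|y_i|=-|y_i|. \tag{2}$$

Thus consensus does not increase $V$, even when some followers slow down or stop.

For a unit vector $e$, choose a right-handed orthonormal basis $(e_1,e_2,e)$ and set $\nu=e_1+\iota e_2$. Then $\nu\cdot\nu=0$ and $\nu^\perp=\operatorname{span}_{\mathbb C}(\nu,e)$. The map $e\mapsto\mathbb C\nu$ identifies the axes with the projective conic $\mathcal C=\{\nu\cdot\nu=0\}$, which is a Riemann sphere.

Define the $N\times n$ *complex Laplacian* $W=W(p,\nu)$ by

$$(Wh)_i=h_i-\sum_{j\in\mathcal N_i}w_{ij}h_j,\qquad W\mathbf 1=0,\qquad W(\mu\cdot p)=0\quad(\mu\in\nu^\perp). \tag{3}$$

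For $\mathcal N_i=\{j,k,l\}$, these equations determine row $i$ uniquely when

$$\delta_i=\det(\nu,\,p_k-p_j,\,p_l-p_j)\ne0.$$

The weights are ratios of such determinants, so they are rational functions on $\mathcal C$. If $p_{[i]}$ is coplanar, they are its real barycentric coordinates.

**Definition 2.** An axis is *regular for $p$* if all $\delta_i$ and all principal minors of $W_{ff}$ are nonzero. A configuration is *regular* if it has a regular axis.

By rationality, all but finitely many axes are regular for a regular configuration. Let $\mathcal S_i(p)\subset\mathbb R^{12}$ be the seven-dimensional space of *infinitesimal similarities* $x_j=t+\Xi p_j$, $j\in[i]$, where $\Xi$ is a scalar matrix plus a skew-symmetric matrix.

**Lemma 3 (Properties of the Complex Constraint).**

*(i) The configurations $o$ and $r$ are regular. The non-regular configurations have codimension at least two in $\mathcal P$.*

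*(ii) Let $e$ be regular for $p$, and let $x_{[i]}\in\mathcal S_i(p)$. Then $(W(\nu\cdot x))_i=0$. If also $\nu\cdot x_j=0$ for all $j\in\mathcal N_i$, then $x$ is constant on $[i]$.*

*Proof.* (i) By Lemma 2, $W(o,\nu)=L$ for all but finitely many axes. Hence $o$ is regular, and so is the generic $r$.

Let $\Delta_\nu(p)$ be the product of all $\delta_i$ and all principal minors of $\operatorname{diag}(\delta_i)W_{ff}$. This polynomial in the follower coordinates is unchanged when a complex multiple of $\nu$ is added to any one $p_j$. If the non-regular set had codimension one, some nonconstant polynomial would divide every $\Delta_\nu$. It would inherit the invariance whenever $\Delta_\nu\not\equiv0$. These $\nu$ span $\mathbb C^3$, so the polynomial would be constant.

(ii) We have $\nu\cdot x_j=\nu\cdot t+(\Xi^T\nu)\cdot p_j$ and $\Xi^T\nu\in\nu^\perp$, which gives the first claim. If this expression vanishes on $\mathcal N_i$, then $\delta_i\ne0$ implies $\Xi^T\nu=0$. Hence $\Xi^T$ annihilates $e_1$ and $e_2$, which forces $\Xi=0$. ∎

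## III. Localizability in 3-D Space

If every follower sees a similar copy of its nominal tetrahedron, every admissible protocol stops. We must exclude such false formations both at $r$ and along a whole path of configurations. For this we need a codimension-two statement.

### A. Uniqueness of the Formation

**Lemma 4.** *Consider the regular $p\in\mathbb R^{3n}$ for which there is a regular $q\ne p$ with $q_{\mathcal A}=p_{\mathcal A}$ and with $q_{[i]}$ similar to $p_{[i]}$ for every $i\in\mathcal F$. These $p$ form a set of codimension at least two.*

*Proof.* Otherwise, $q$ can be chosen smoothly on a piece of a real hypersurface. So can the similarities in

$$q_j=S_ip_j+t_i,\qquad j\in[i]. \tag{4}$$

Fix a point $p$ of this hypersurface, with normal $(\theta_j)_j$. For $u\in\mathbb R^3$, let $\theta_u$ be the real row vector $(\theta_j\cdot u)_j$. Write $W=W(q,\nu)$.

For each value $S\ne I$ among the $S_i$, let $E_S$ be the diagonal matrix selecting the followers with $S_i=S$. Let $\Pi_S$ be the $n\times n$ matrix with follower rows $W_{ff}^{-1}E_SW$ and zero anchor rows. Put $\Pi_I=I-\sum_{S\ne I}\Pi_S$. Since $W\Pi_S=E_SW$ for $S\neq I$, these matrices are complementary projections, rational on $\mathcal C$. Define

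$$M_u=\sum_S\big(\nu\cdot(S-I)u\big)\Pi_S .$$

*Step 1: the poles of $M_u$.* If $h\in\mathbb R^n$ and $\theta_uh=0$, then $\dot p_j=h_ju$ is tangent to the hypersurface. Differentiating (4) shows that $\dot q_j-S_i\dot p_j$, $j\in[i]$, is an infinitesimal similarity of $q_{[i]}$. Lemma 3(ii) and $\dot q_{\mathcal A}=\dot p_{\mathcal A}$ give

$$M_uh=\nu\cdot(\dot q-\dot p).$$

The right side is linear in $\nu$. Therefore

$$M_u=P+\rho\,\theta_u, \tag{5}$$

where $P$ is linear in $\nu$ and $\rho$ is a rational column vector. Both depend on $u$, and we take $\rho=0$ if $\theta_u=0$.

*Step 2: $\theta_u\Pi_S$ is constant.* Fix a point $\nu_0$ of $\mathcal C$ and a local holomorphic representative $\nu$. The vectors $S^T\nu_0$ are distinct, because a scaled rotation is determined by its action on a real plane. For almost every $u$, the numbers $\nu_0\cdot(S-I)u$ are therefore distinct. For such $u$, Lagrange interpolation expresses each $\Pi_S$ as a polynomial in $M_u$ with coefficients holomorphic at $\nu_0$.

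The characteristic polynomials of $M_u$ and $P$ have holomorphic coefficients. By (5),

$$\frac{\det(zI-M_u)}{\det(zI-P)}=1-\sum_{k\ge0}\frac{\theta_uP^k\rho}{z^{k+1}},$$

so every $\theta_uP^k\rho$ is holomorphic. The identity

$$\theta_uP^kM_u=\theta_uP^{k+1}+(\theta_uP^k\rho)\theta_u$$

then shows inductively that every $\theta_uM_u^k$ is holomorphic. Hence $\theta_u\Pi_S$ is holomorphic at $\nu_0$. By linearity in $u$, this holds for all $u$. Since $\nu_0$ is arbitrary and $\mathcal C$ is compact, $\theta_u\Pi_S$ is constant.

For $S\ne I$, (3) gives $\Pi_S(\mu\cdot q)=0$ when $\mu\in\nu^\perp$. These planes span $\mathbb C^3$ as $\nu$ varies. Consequently,

$$\theta_u\Pi_S(\mu\cdot q)=0\qquad(\mu\in\mathbb C^3,\ S\ne I). \tag{6}$$

*Step 3: $\Pi_S(\mu\cdot q)=0$ for all $\mu$ and all $S\ne I$.* Fix $\nu_0$ and a suitable $u$ as in Step 2. If $\rho$ is holomorphic at $\nu_0$, then so is $\Pi_S$.

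Suppose that $\rho$ has a pole. Apply (5) to $\mu(\nu)\cdot q$, where $\mu(\nu)\in\nu^\perp$ is holomorphic. The left side vanishes, so $\theta_u(\mu\cdot q)=0$ for $\mu\in\nu_0^\perp$. Since $\theta_u$ and $q$ are real, this also holds on the conjugate plane, and hence on $\mathbb C^3$. Together with (6), this gives $\theta_uM_u^k(\mu\cdot q)=0$ for all $k\ge0$. Thus $M_u^k(\mu\cdot q)=P^k(\mu\cdot q)$ is holomorphic.

In both cases, $\Pi_S(\mu\cdot q)$ is holomorphic at $\nu_0$. The linear map $\mu\mapsto\Pi_S(\mu\cdot q)$ is therefore independent of $\nu$. It vanishes on every $\nu^\perp$, so it is zero.

*Step 4: contradiction.* Multiplying by $W$ gives $q_i=\sum_jw_{ij}q_j$ whenever $S_i\ne I$. For these $i$, both $q_{[i]}$ and $p_{[i]}$ are coplanar. On every $[i]$, the difference $q-p$ is thus either constant or an affine function of a coplanar quadruple. Hence $W(p,\nu)$ annihilates each coordinate of $q-p$. This difference vanishes on the anchors, so regularity of $p$ gives $q=p$. ∎

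### B. Followers With Different Reference Configurations

During a transient, different followers may recognize different configurations, while others satisfy only their consensus constraints.

**Lemma 5.** *Fix $\lambda\in\{0,1\}$ and a partition $\mathcal F=\mathcal F_0\cup\dots\cup\mathcal F_k$, where $k\ge1$ and only $\mathcal F_0$ may be empty. Consider the tuples of regular configurations $(p^1,\dots,p^k)\in\mathcal P^k$ for which some $q\notin\{p^1,\dots,p^k\}$ satisfies*

$$q_{\mathcal A}=\lambda r_{\mathcal A},\qquad y_i(q)=0\ \ (i\in\mathcal F_0),\qquad q_{[i]}\text{ is similar to }p^l_{[i]}\ \ (i\in\mathcal F_l,\ l\ge1).$$

*These tuples form a set of codimension at least $2k$.*

*Proof.* Similarities act freely and properly on non-collinear quadruples. The quotient is a five-dimensional manifold of *shapes*. For nonempty $\mathcal X\subseteq\mathcal F$, let $\Phi_{\mathcal X}$ send a regular $p\in\mathcal P$ to the shapes of $p_{[i]}$, $i\in\mathcal X$. We claim that

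$$\operatorname{rank}d\Phi_{\mathcal F}=3N,\qquad \operatorname{rank}d\Phi_{\mathcal X}\ge3|\mathcal X|+2\quad(\mathcal X\ne\mathcal F). \tag{7}$$

Let $x\in\ker d\Phi_{\mathcal X}$, and suppose that $\nu\cdot x$ vanishes outside $\mathcal X$ for some regular axis. Lemma 3(ii) and the nonzero principal minor on $\mathcal X$ give $\nu\cdot x=0$. Hence $x$ is constant on each $[i]$, $i\in\mathcal X$. In particular, a kernel vector supported on $\mathcal X$ is zero, as one sees by following paths out of $\mathcal X$. This proves the first equality.

If $\mathcal X\ne\mathcal F$, strong connectivity gives an edge $(i,j)$ with $i\in\mathcal X$ and $j\in\mathcal F\setminus\mathcal X$. Kernel vectors supported on $\mathcal X\cup\{j\}$ are determined by $x_j$. If they formed a space of dimension at least two, one of them would have $x_j$ equal to a regular axis $e$. The preceding argument would give $x_i=x_j=e$. But a path from $i$ to an anchor avoiding $j$ gives $x_i=0$. This proves (7).

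Suppose first that $\mathcal F_1\ne\mathcal F$. The linear conditions leave $3\sum_{l\ge1}|\mathcal F_l|$ parameters in $q$. Given $q$, each $p^l$ has at most $3N-3|\mathcal F_l|-2$ parameters by (7). The total is at most $3Nk-2k$.

Now let $\mathcal F_1=\mathcal F$, so $k=1$. By (7), each $q$ corresponds to finitely many $p^1$. If $\lambda=0$, rotations and dilations about the origin give a four-dimensional family of solutions $q$ for the same $p^1$, so the codimension is at least four. If $\lambda=1$, the non-regular $q$ contribute dimension at most $3N-2$ by Lemma 3(i). The regular $q$ are covered by Lemma 4, because $r_{\mathcal A}$ is generic. ∎

## IV. Formation Maneuver Control in 3-D Space

The protocol uses a path from $o$ to $r$. A follower applies consensus unless the shape it sees is very close to a shape on this path. In that case, it stabilizes the path and moves slowly along it toward $r$. We first construct gains that keep these two actions compatible.

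### A. Gain Design

Choose $c_0\in\mathbb R$ and $c_*\in\mathbb R^3$ so that $c_0+c_*\cdot o_j$ is positive everywhere and nonconstant on each $\mathcal N_i$. Let $v^0$ equal this function on followers and zero on anchors. Then $Lv^0\ge0$.

Choose a rational vector $b>0$ close to $Lv^0$. Put $v=L_{ff}^{-1}b>0$, extended by zero to the anchors. If follower $i$ senses no anchor, the differences $v_j-v_i$, $j\in\mathcal N_i$, take both signs. We can therefore choose real weights such that

$$(Kh)_i=\sum_{j\in\mathcal N_i}K_{ij}(h_j-h_i),\qquad Kv=0,\qquad K_{ij}>0\quad(j\in\mathcal N_i\cap\mathcal F).$$

Weights on anchors may have either sign. By the Perron–Frobenius theorem, $K_{ff}$ has a simple zero eigenvalue, and its other eigenvalues have negative real parts. Let $\pi>0$ be its left null vector with $\pi^Tv=1$.

For each $p\in\mathcal P$ and regular axis $e$, choose a complex matrix $D=\operatorname{diag}(d_i)$ that makes $-DW_{ff}$ Hurwitz. Following [11], take $d_k=\varepsilon_k\Delta_{k-1}/\Delta_k$, where $\Delta_k$ are the leading principal minors and $\Delta_0=1$. At step $k$, the new eigenvalue is $-\varepsilon_k(1+o(1))$, so every sufficiently small $\varepsilon_k>0$ works, locally uniformly in $(p,e)$. A partition of unity makes $D$ smooth. At $p=o$, all $d_i$ are positive.

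For a displacement $x$, write $\xi=\nu\cdot x$ and define $J_i^0x\in\mathbb R^3$ by

$$\nu\cdot J_i^0x=-d_i(W\xi)_i,\qquad e\cdot J_i^0x=(K(e\cdot x))_i+B_i\xi+\operatorname{Re}\big(\beta_i(W\xi)_i\big). \tag{8}$$

Here $B_i$ is the unique real-linear functional of $\xi_{\mathcal N_i}$ for which $(K(e\cdot x))_i+B_i\xi$ vanishes on $\mathcal S_i(p)$. It exists by Lemma 3(ii): the map $\mathcal S_i(p)\to\mathbb C^3$, $x\mapsto\xi_{\mathcal N_i}$, has as its kernel the translations along $e$, and is therefore onto. Thus $J^0_i$ depends only on $x_{[i]}$ and annihilates $\mathcal S_i(p)$.

Given unit vectors $\hat y_i\ne-e$, put

$$\psi_i^0=\pi_i\frac{e+\hat y_i}{1+e\cdot\hat y_i},\qquad\text{so that}\qquad \psi_i^0\cdot e=\psi_i^0\cdot\hat y_i=\pi_i .$$

For $x_{\mathcal A}=0$, the sum $\sum_i\psi^0_i\cdot J_i^0x$ depends only on $\xi$, because $\pi^TK_{ff}=0$. Since $W_{ff}$ is invertible, a unique $\beta\in\mathbb C^N$ makes this sum vanish identically. We use this $\beta$. By uniqueness, $J^0$ is smooth in $(p,e,\hat y)$ and does not depend on the choice of $e_1,e_2$.

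Finally, let $u$ be a velocity tangent to $\mathcal P$, and take $e=u_{i_0}/|u_{i_0}|$ for one fixed follower $i_0$. When $u_{[i]}\notin\mathcal S_i(p)$, let $J_i$ be $J_i^0$ composed with the orthogonal projection onto $(\mathcal S_i(p)+\mathbb Ru_{[i]})^\perp$. The resulting operator $J$ on $\mathbb R^{3N}$ satisfies $Ju=0$.

Call $(p,u,\hat y)$ *stabilizing* if $J$ is defined and the following hold:

- Zero is a simple eigenvalue of $J$, and all other eigenvalues have negative real parts.
- The left null vector $\psi$ with $\psi\cdot u=1$ satisfies $\psi_i\cdot\hat y_i>0$ for every $i$.

**Lemma 6.** *The stabilizing triples form an open set, invariant under positive scaling of $u$. This set contains $(p,v\otimes e,\hat y)$ whenever $e$ is regular for $p$ and all $\hat y_i\ne-e$.*

*Proof.* Openness follows from continuity and $Ju=0$, and the scaling invariance is immediate. Let $u=v\otimes e$. Since $b_i>0$, $v$ is nonconstant on $[i]$, so $u_{[i]}\notin\mathcal S_i(p)$ by Lemma 3(ii). Also $J^0u=0$, so $J=J^0$. By (8), $J$ is block triangular with diagonal blocks $-DW_{ff}$ and $K_{ff}$, and $\psi=\psi^0$. ∎

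### B. Path of Reference Configurations

**Lemma 7.** *There are a compact interval $\mathcal I$ with $[0,1]$ in its interior, a regular axis $e_0$ for $o$, and a smooth path $\gamma:\mathcal I\to\mathcal P$ with*

$$\gamma(0)=o,\qquad\gamma'(0)=v\otimes e_0,\qquad\gamma(1)=r,$$

*such that the following hold.*

*(P1) We have $y_i(\gamma(s))=sY_i(s)$ with $Y_i$ smooth and nowhere zero. With $\hat y_i=Y_i/|Y_i|$, the triple $(\gamma,\gamma',\hat y)$ is stabilizing, and $\sum_i\omega_i\hat y_i\cdot y_i(\gamma')>0$.*

*(P2) For each $i$, the shapes of $\gamma(s)_{[i]}$, $s\in\mathcal I$, are distinct.*

*(P3) Let $q_{\mathcal A}=\lambda r_{\mathcal A}$ with $\lambda\in\{0,1\}$. Suppose that each $i$ has either $y_i(q)=0$ or $q_{[i]}$ similar to $\gamma(s_i)_{[i]}$ for some $s_i$. Then $q\in\gamma(\mathcal I)$ if $\lambda=1$, and $q=0$ if $\lambda=0$.*

*Proof. Step 1: an increasing path.* Where all $y_i\ne0$, put $\hat y_i(p)=y_i/|y_i|$ and $G(p)=\sum_i\omega_ib_i\hat y_i(p)$. Then $dV_p(v\otimes e)=G(p)\cdot e$.

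The set where some $y_i$ or $G$ vanishes is a semialgebraic cone with vertex $o$, and it has codimension at least two. Indeed, $G=0$ determines one unit vector $\hat y_i$ from the others. Let $\mathcal P^\circ$ be the set of regular configurations outside this cone. It contains $r$ by genericity.

Choose a regular axis $e_0$ for $o$. For small $s_0>0$, the segment $o+s\,v\otimes e_0$, $|s|\le s_0$, satisfies (P1). Its endpoint $p^0$ at $s=s_0$ lies in $\mathcal P^\circ$, and $V(p^0)<V(r)$. Join the directions of $p^0-o$ and $r-o$ outside the cone, and let $V$ increase along the way. By Lemma 3(i), a small perturbation gives a smooth path $\gamma_0$ in $\mathcal P^\circ$ from $p^0$ to $r$ with $dV(\gamma_0')>0$.

*Step 2: stabilizing tangents.* For $p\in\mathcal P^\circ$, consider the velocities $u$ such that $(p,u,\hat y(p))$ is stabilizing and $dV_p(u)>0$. They include $v\otimes e$ for all but finitely many $e$ in the hemisphere $G(p)\cdot e>0$. These vectors lie in one connected component, which we call $\mathcal U_p$.

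Fix a point $\bar p$ of $\gamma_0$, with tangent $\bar u$. Choose $e\perp G(\bar p)$ so that both $\pm v\otimes e$ give stabilizing triples. Small balls about these two vectors give stabilizing triples for all $p$ near $\bar p$. Each ball contains some $v\otimes e'$ with $G(p)\cdot e'>0$. Its intersection with $\{dV_p>0\}$ is convex, and hence lies in $\mathcal U_p$.

For a small fixed $\varepsilon>0$, we thus have

$$\pm v\otimes e+\varepsilon u\in\mathcal U_p\qquad\text{for all $(p,u)$ near $(\bar p,\bar u)$}.$$

These two vectors sum to $2\varepsilon u$. Every short chord of $\gamma_0$ near $\bar p$ can therefore be replaced by two segments whose velocities lie in $\mathcal U_p$ at each of their points. Compactness gives a polygon of this kind from $p^0$ to $r$. Attach the initial segment, and prolong the last segment slightly past $r$.

At a corner $p$, join the incoming and outgoing velocities by a smooth arc in $\mathcal U_p$, and let the velocity traverse this arc in time $\delta$. This causes a position error $O(\delta)$. Remove it by an $O(\delta)$ change of velocity early in the next segment. For small $\delta$, openness preserves all conditions. After reparametrization, we obtain a smooth path with (P1) and the prescribed values at $0$ and $1$.

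*Step 3: general position.* Add $s^2(s-1)Q(s)$ to the path, where $Q$ is a small $\mathbb R^{3N}$-valued polynomial of degree at most $N$. This preserves (P1), since $Y_i(s)=\int_0^1y_i(\gamma'(ts))\,dt$.

At $k\le N+1$ distinct parameters outside $\{0,1\}$, the values of the path depend surjectively and affinely on $Q$. Consider a semialgebraic subset of $\mathcal P^k$ of codimension greater than $k$. The tuples $(s_1,\dots,s_k,Q)$ that hit it form finitely many manifolds of dimension less than that of the space of $Q$. Hence almost every $Q$ avoids it.

Pairs of regular configurations with the same shape on $[i]$ have codimension at least three, even if one member is fixed. This is because the neighbors' positions and the shape determine $p_i$. Also, $o_{[i]}$ is coplanar and $r_{[i]}$ is not. This gives (P2).

For (P3), put into $\mathcal F_0$ the followers with $y_i(q)=0$, which include those with $s_i=0$. If $\mathcal F_0=\mathcal F$, then $q=\lambda o$. Otherwise, group the remaining followers by their $k$ distinct values of $s_i$. Lemma 5 gives codimension at least $2k>k$. If one value is $1$, use the fiber over $r_{\mathcal F}$, which is generic over $\mathbb Q(r_{\mathcal A})$. This fiber also has codimension at least $2k$, and is empty for $k=1$. There are finitely many partitions, so almost every small $Q$ gives (P3). ∎

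### C. Control Protocol of the Followers

Let $J(s)$ and $\psi(s)$ be the operator and left null vector along $\gamma$. Choose compact intervals

$$[0,1]\subset\mathcal I_1\subset\mathcal I_2\subset\mathcal I_3\subset\mathcal I,$$

each in the interior of the next.

By (P1) and (P2), $\gamma(s)_{[i]}$ traces an embedded curve of shapes. The tubular neighborhood theorem gives smooth, unique coordinates

$$p_{[i]}=g_i\big(\gamma(\sigma_i)_{[i]}+z_i\big),\qquad z_i\perp\mathcal S_i(\gamma(\sigma_i))+\mathbb R\gamma'(\sigma_i)_{[i]},$$

for $\sigma_i$ near $\mathcal I_3$ and small $z_i$. Here $g_i$ is a similarity, with linear part $S_i$.

Choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals one near $\mathcal I_1\times[-\frac12,\frac12]$ and vanishes outside $\mathcal I_2\times[-1,1]$. For small $\kappa>0$, put

$$\eta=\kappa^{3/2},\qquad \chi_i=\chi(\sigma_i,|z_i|/\kappa),$$

with $\chi_i=0$ where the coordinates are undefined. The protocol is

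$$f_i=\chi_iH_i-(1-\chi_i)\,y_i,\qquad H_i=S_i\big[J_i(\sigma_i)z_i+\eta(1-\sigma_i)\gamma_i'(\sigma_i)\big]. \tag{9}$$

It satisfies $f_i(Sp+t)=Sf_i(p)$ and $f_i(r)=0$. It is homogeneous of degree one in the three relative positions, and smooth unless all three vanish. Hence it is globally Lipschitz and admissible.

**Lemma 8.** *For sufficiently small $\kappa$, the point $r$ is a globally exponentially stable equilibrium of $\dot p=f(p)$ on $\mathcal P$.*

*Proof.* Constants in the displayed estimates are independent of $\kappa$. Near the path, use coordinates

$$p=\gamma(s)+x,\qquad\psi(s)\cdot x=0.$$

Then $|z_i|+|\sigma_i-s|\le C|x|$, and

$$H(p)=J(s)x+\eta(1-s)\gamma'(s)+O(|x|^2+\eta|x|).$$

The operator $J(s)$ is Hurwitz on $\psi(s)^\perp$. Its Lyapunov equation gives a Euclidean norm $\|x\|$ that depends smoothly on $s$. Along the field $H$, for small $|x|$ and $\eta$,

$$\dot s=\eta(1-s)+O(|x|^2+\eta|x|),\qquad \tfrac{d}{dt}\|x\|\le-c|x|. \tag{10}$$

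*Step 1: a region of convergence.* Let

$$\mathcal T=\{s\in\mathcal I_1,\ \|x\|\le c_1\kappa\},$$

where $c_1$ is small enough that all $\chi_i=1$ near $\mathcal T$. Since $\kappa^2\ll\eta$, (10) shows that the field points inward at both ends and on the side of $\mathcal T$. Thus $\mathcal T$ is a forward invariant neighborhood of $r$. Inside it, (10) gives exponential decay of $x$ and then of $s-1$, with a bound proportional to the initial error. It remains to show that every solution enters $\mathcal T$.

*Step 2: a neighborhood of $o$.* First consider the linear system

$$\dot X_i=(A_\chi X)_i:=\chi_iJ_i(0)X-(1-\chi_i)y_i(X),\qquad X_{\mathcal A}=0, \tag{11}$$

with arbitrary measurable $\chi_i(t)\in[0,1]$. Write $X=s\gamma'(0)+X^\perp$, where $s=\psi(0)\cdot X$.

At $o$ we have $W=L$ and $d_i>0$. For the axis $e_0$, the component $\xi=\nu\cdot X$ therefore obeys consensus with gains bounded below. By (2), it decays exponentially, uniformly in $\chi$.

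The variables $\tau_i=e_0\cdot X_i/v_i$ obey $\dot\tau=K_\chi\tau+O(|\xi|)$. The bounded matrix $K_\chi$ has row sums $-(1-\chi_i)b_i/v_i\le0$. Its off-diagonal entries are nonnegative, and are bounded away from zero on the edges within $\mathcal F$. By strong connectivity, its unit-time transition matrices are substochastic, with all entries bounded away from zero. Thus

$$|\tau(t+1)|_\infty\le|\tau(t)|_\infty-c\big(\max_i\tau_i(t)-\min_i\tau_i(t)\big)+C\int_t^{t+1}|\xi| .$$

Integrating in $t$ gives $\int_0^\infty|X^\perp|\,dt\le C|X(0)|$.

Let $\Lambda_0(X(0))$ be the supremum of this integral over $\chi(\cdot)$. It is a finite seminorm that vanishes only if $X^\perp=0$. Concatenating inputs gives $\Lambda_0'(X;A_\chi X)\le-|X^\perp|$. Moreover,

$$\psi(0)\cdot A_\chi X=-s\sum_i(1-\chi_i)\pi_ib_i+O(|X^\perp|).$$

For large $C_0$, the norm $\Lambda=|s|+C_0\Lambda_0$ consequently satisfies

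$$\Lambda'(X;A_\chi X)\le-c\,\Omega,\qquad \Omega=|X^\perp|+|s|\sum_i(1-\chi_i). \tag{12}$$

Return to (9). Near $o$, assign to $p=\gamma(s)+x$ the vector $X=s\gamma'(0)+X^\perp$, where $X^\perp$ is the projection of $x$ onto $\psi(0)^\perp$ along $\gamma'(0)$. This coordinate change has identity derivative at $o$. We have

$$H=J(0)X+O(|X||x|+\eta),\qquad y(p)=y(X)+O\big(|X|(|x|+|s|)\big),$$

and $|A_\chi X|\le C\Omega$. Hence $\dot X=A_\chi X+O(|X|\Omega+\eta)$.

By (12), there is a small sublevel set $\mathcal O$ of $\Lambda$, independent of $\kappa$, on which $s\in\mathcal I_1$ and

$$\dot\Lambda\le-c|x|+C\eta.$$

On $\mathcal O\setminus\mathcal T$ this is at most $-c\kappa$, since $\eta\ll\kappa$. Every solution that reaches $\mathcal O$ thus enters $\mathcal T$ within a bounded time.

*Step 3: a Lyapunov function outside $\mathcal O$.* Put $\varphi(s)=V(\gamma(s))$. By (P1), $s\varphi'(s)>0$ for $s\ne0$. At such a point $\gamma(s)$, the derivative of $\varphi(s(p))$ along $Z_i$ is

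$$-s\varphi'(s)\,\psi_i(s)\cdot Y_i(s)<0.$$

Set $U_0=\varphi(s)+\varepsilon\|x\|$ for a small fixed $\varepsilon>0$. In a thin tube about $\gamma(\mathcal I_3)$, outside $\mathcal O$, we then have

$$U_0'(p;Z_i)\le-c,\qquad V'(p;Z_i)\le-c,\qquad|U_0-V|\le C|x| .$$

Take a smooth cutoff $\vartheta=\vartheta_1(s)\vartheta_2(|x|)$ with values in $[0,1]$. Let $\vartheta_1$ equal one near $\mathcal I_2$ and have support in the interior of $\mathcal I_3$. Let $\vartheta_2$ equal one near zero, vanish for $t\ge\delta$, and satisfy $|t\vartheta_2'(t)|\le\delta$. Such a function exists because $\int_0^\delta dt/t=\infty$. Define

$$U=\vartheta U_0+(1-\vartheta)V.$$

Derivatives of the cutoff contribute only $O(\delta)$. For a small fixed $\delta$, we obtain

$$U'(p;Z_i)\le-c\quad\text{on }\mathcal T_2\setminus\mathcal O,\qquad\mathcal T_2=\{s\in\mathcal I_3,\ |x|\le\delta\}. \tag{13}$$

Also, $U=V$ outside $\mathcal T_2$, and $U=U_0$ on an open neighborhood $\mathcal T_1\subset\mathcal T_2$ of $\gamma(\mathcal I_2)$. The function $U$ is Lipschitz and independent of $\kappa$. Outside $\mathcal O$, its directional derivative is sublinear in the direction.

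*Step 4: decrease near the path.* On $\mathcal T_1\setminus\mathcal O$, write

$$f=H+\sum_i(1-\chi_i)(Z_i-H_i),$$

where $H_i$ is regarded as a velocity of follower $i$ alone. Since $|H_i|=O(\delta+\eta)$, each term in the sum contributes nonpositively to $U'$ for small $\delta$ and $\eta$. By (10),

$$U'(p;f)\le\eta(1-s)\varphi'(s)-c|x| .$$

If $s\notin\mathcal I_1$, then $(1-s)\varphi'(s)\le-c$. If $s\in\mathcal I_1$ and $p\notin\mathcal T$, then $|x|\ge c\kappa\gg\eta$. In both cases, $U'(p;f)\le-c\eta$.

*Step 5: decrease away from the path.* We claim that, for small $\kappa$,

$$\sum_{i:\,\chi_i(p)=0}|y_i(p)|\ge c|p|\qquad(p\in\mathcal P\setminus\mathcal T_1). \tag{14}$$

Here $|p|$ includes the anchors and is bounded away from zero.

If (14) fails, take sequences $\kappa_k\to0$ and $p^k\notin\mathcal T_1$ along which the sum divided by $|p^k|$ tends to zero. Along a subsequence, either $p^k\to q\in\mathcal P$, or $p^k/|p^k|\to q\ne0$ with $q_{\mathcal A}=0$. We may assume that the set of followers with $\chi_i=0$ is fixed. These followers have $y_i(q)=0$. For every other follower, $q_{[i]}$ is either a single point, so that $y_i(q)=0$, or is similar to $\gamma(s_i)_{[i]}$ with $s_i\in\mathcal I_2$.

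Property (P3) excludes $q_{\mathcal A}=0$ and gives $q=\gamma(s)$. By (P1) and (P2), $s$ is zero or one of the $s_i$. Hence $q$ lies in the open set $\mathcal T_1$, which is a contradiction. This proves (14).

By (9),

$$f=\sum_i(1-\chi_i)Z_i+O(\kappa|p|).$$

On $\mathcal T_2\setminus(\mathcal T_1\cup\mathcal O)$, some $\chi_i$ vanishes by (14), so (13) gives $U'(p;f)\le-c$. Outside $\mathcal T_2$, (2) and (14) give $V'(p;f)\le-c|p|$.

*Step 6: conclusion.* Fix $\kappa$ small enough for all the preceding steps. Outside a bounded sublevel set, $V$ decays exponentially. Within that set, $U$ is bounded and decreases at a uniform rate until the solution reaches $\mathcal O\cup\mathcal T$. By Step 2, the solution enters $\mathcal T$ within a uniformly bounded further time. Since $\mathcal T$ is a neighborhood of $r$, Step 1 gives global exponential stability. ∎

### D. Arbitrary Translation, Scaling, and Rotation

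Apply (9) in every strongly connected component. The leaders may use any tracking controller, such as that of [3]. Write $\tilde p_L=p_L-p_L^*$ for their error.

**Theorem 1.** *Under Assumptions 1 and 2, protocol (9) with sufficiently small $\kappa$ is admissible, is globally Lipschitz, and uses three neighbors per follower. There are $c,C>0$ with the following properties.*

*(i) For every similarity $g$, if $p_L\equiv gr_L$, then every solution of (1) satisfies*

$$|p_F(t)-gr_F|\le Ce^{-c\alpha t}\,|p_F(0)-gr_F| .$$

*(ii) For every locally absolutely continuous target $p^*(t)=g(t)r$ and every continuous leader trajectory,*

$$|\tilde p_F(t)|\le Ce^{-c\alpha t}|\tilde p_F(0)|+C\int_0^te^{-c\alpha(t-\tau)}\big(|\dot p^*(\tau)|+\alpha|\tilde p_L(\tau)|\big)\,d\tau . \tag{15}$$

*In particular, if $\tilde p_L\to0$, then $\limsup|\tilde p_F|\le\frac{C}{c\alpha}\limsup|\dot p^*|$.*

*Proof.* By rescaling time, assume $\alpha=1$. Consider one component. Since $f_i(Sp+t)=Sf_i(p)$, Lemma 8 holds with the same constants when its anchors are fixed at $gr_{\mathcal A}$, for every $g$.

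Let $\tilde p_{\mathcal F}$ be the error of this component, and let $\tilde p_\partial$ be the error of the anchors it senses. On $[t_0,t_0+T]$, compare the solution with the one that starts at the same follower positions and has its anchors frozen at $p_{\mathcal A}^*(t_0)$. The global Lipschitz bound and Gronwall's inequality give

$$|\tilde p_{\mathcal F}(t)|\le Ce^{-c(t-t_0)}|\tilde p_{\mathcal F}(t_0)|+C_T\int_{t_0}^t\big(|\dot p^*|+|\tilde p_\partial|\big)\,d\tau .$$

Choose $T$ with $Ce^{-cT}\le1/2$ and iterate. This proves (15) for the component, with $\tilde p_\partial$ in place of $\tilde p_L$.

The components can be ordered so that each senses only itself, leaders, and earlier components. Substituting their estimates successively, and decreasing $c$, proves (15). Part (i) is the case $\dot p^*=0$, $\tilde p_L=0$. ∎

## V. Discussion of the Proposed Method

### A. Necessity of the Graph Condition

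**Theorem 2.** *Under Assumption 1, suppose that some admissible protocol makes $r_F$ locally asymptotically stable when $p_L\equiv r_L$. Then every follower is three-reachable.*

*Proof.* Suppose follower $i$ is not three-reachable. By Menger's theorem, there are a set $\mathcal X\ni i$ of followers and two agents $a,b\notin\mathcal X$ such that members of $\mathcal X$ sense only $\mathcal X\cup\{a,b\}$. A smaller separator can be enlarged by adding leaders.

If $a$ and $b$ are both leaders, rotating $r_{\mathcal X}$ about their line gives a circle of equilibria of the autonomous subsystem $\mathcal X$. This contradicts attractivity.

Otherwise, near $r$, apply the rigid motion that puts $p_a$ at the origin, $p_b$ on the positive first axis, and $p_i$ in a fixed half-plane bounded by that axis. Let $w\in\mathbb R^{3|\mathcal X|}$ list the remaining coordinates of $\mathcal X\cup\{a,b\}$. Since $a$ or $b$ is a follower, $w$ is a submersion on the space of follower positions. Complete it to local coordinates $(w,u)$, with value $(w^*,u^*)$ at $r$.

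Up to a continuous invertible matrix factor, the closed-loop field has the form

$$\big(\phi_1(w),\ \phi_2(w,u)\big).$$

Admissibility gives $\phi_1(\lambda w^*)=0$ for all $\lambda$ near one. An asymptotically stable equilibrium of a locally Lipschitz field on $\mathbb R^d$ is isolated and has index $(-1)^d$ [19]. We show instead that its index is zero.

Take a product of closed balls $B\times B'$ about $(w^*,u^*)$ that contains no other zero. Since $\phi_1(w^*)=0$, we can shrink $B$ so that $\phi_2\ne0$ on $B\times\partial B'$. The degree of $\phi_2(w,\cdot)$ on $B'$ is then independent of $w\in B$. It is zero, because $\phi_2(\lambda w^*,\cdot)$ has no zero for $\lambda\ne1$ near one.

Approximate $\phi_1$ closely by a smooth map with regular value zero and no zeros on $\partial B$. The total degree is unchanged. It equals a finite signed sum of the degrees of $\phi_2(w,\cdot)$, and is therefore zero. ∎

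Combining Theorems 1 and 2 gives the exact condition.

**Corollary 1.** *For a generic nominal configuration in 3-D space with at least three leaders, the following are equivalent.*

1. *Every follower is three-reachable.*
2. *Some admissible protocol makes $r_F$ locally asymptotically stable when $p_L\equiv r_L$.*
3. *Some admissible protocol with three neighbors per follower makes $gr_F$ globally exponentially stable when $p_L\equiv gr_L$, uniformly over all similarities $g$.*

### B. Comparison and Example

Theorem 2 shows that the two-neighbor designs of [3], [4] cannot be turned into stabilizing admissible protocols. Some further resource, such as their shared axis, is needed.

With three neighbors, nonlinearity is unavoidable. Suppose constant matrices satisfy $\sum_jA_{ij}R(r_j-r_i)=0$ for all rotations $R$. Rotations span $\mathbb R^{3\times3}$, and the three vectors $r_j-r_i$ are independent. Hence every $A_{ij}$ is zero.

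For an example, take three leaders and a directed ring of followers. Let each follower sense the next follower and two leaders, with the leader pairs not all equal. Each follower reaches the remaining leader along the ring, so Theorem 1 applies. This graph has too few leaders and neighbors for [5], [6], and its cycle is excluded in [7], [8].

### C. Limitations

The path and gains are designed offline from the whole graph and the nominal configuration. The proof gives no useful lower bound on $\kappa$ or on the convergence rate, and no simulation is reported. Collision avoidance is not addressed. For persistently moving leaders, (15) gives an error bound rather than exact tracking. Theorem 2 concerns Definition 1 and does not cover protocols with memory, communication, or a common orientation.

## VI. Conclusion

For generic 3-D formations of single integrators under memoryless feedback in local frames, three disjoint paths from each follower to the leaders are necessary and sufficient to stabilize all similar copies of the formation. Whenever local stabilization is possible, global exponential stabilization is possible with three neighbors per follower. The leaders can then translate, scale, and rotate the formation about arbitrary axes, with the tracking error bounded by (15).
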